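# Regret bounds in locally private tabular RL when actions are public

Claude

*Autonomous unpublished manuscript*

## Abstract

In locally private reinforcement learning, each user runs a policy and returns an $\epsilon$-locally differentially private (LDP) message. Her actions are assumed to stay hidden. We ask what happens when the decision-maker sees them, so that the actions and the message must be $\epsilon$-LDP together. Regret is then measured against the best private policy. For contextual bandits with $S$ states, $A$ actions and $K$ i.i.d. users, we show that for large $K$ the minimax regret is

$$\left(\frac{A\min(S,A,e^\epsilon)}{e^\epsilon-1}\right)^{1/3}K^{2/3},$$

up to absolute constants and a $(\log A)^{1/3}$ factor. The exponent of $K$ thus rises from $1/2$ to $2/3$, and for $\epsilon\le1$ the leading term does not grow with $S$. If all users must apply the same mechanism, the exponent is exactly $3/4$. For episodic MDPs, the exponent $2/3$ remains achievable, but a dependence on $S$ becomes unavoidable.

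## 1 Introduction

Reinforcement learning (RL) is used to choose ads, recommendations and treatments. In these applications the state and the reward describe a person, who may not wish to disclose them. Local differential privacy addresses this concern. The decision-maker sends a policy, the user runs it, and only a randomized summary of the trajectory comes back. Richard [15] recently determined the minimax regret of this protocol for tabular contextual bandits. For $\epsilon\le 1$ and large $K$, it is $\tilde\Theta(S\sqrt{AK}/\epsilon)$.

This protection requires that the decision-maker never learn which action was taken. Yet it is often the decision-maker who serves the ad or supplies the treatment. The algorithms of [15] make the issue acute, because they obtain their dependence on $A$ by sending a deterministic policy $\pi$. A decision-maker who then sees action $a$ knows with certainty that the state lies in $\pi^{-1}(a)$.

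We therefore ask: *how fast can one learn when the actions are public and are charged to the same privacy budget as the message?* Acting and reporting now compete. A good policy tends to spend the entire budget on personalization, which leaves nothing to learn from.

**Our contributions.** We begin with horizon $H=1$. Theorems 1 and 2 establish the rate in the abstract for all $S,A\ge2$ and $\epsilon>0$. The absence of a factor $S^{2/3}$, which explore-then-commit would suggest, comes from a new mechanism. It reports through the part of the budget that the policy leaves unused, at no cost in reward. Only one number per action has to be measured at a cost. Corollary 1 gives the rate for every $K$ when $\epsilon\le1$ and $A$ is fixed.

Next, we require one mechanism for all users, as in [15]. With hidden actions this restriction does not change the rate [15, Remark 1]. With public actions it raises the regret to order $K^{3/4}$ (Theorem 3).

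Finally, we treat $H>1$. Corollary 2 and Theorem 4 give bounds whose leading terms match in $K$, and in $\epsilon$ when $\epsilon\le1$, up to logarithms. A polynomial gap in $S$, $A$ and $H$ remains.

## 2 Related Work

Regret minimization in tabular RL under LDP was introduced in [8] and developed in [6, 14, 15]. Yang [19] recently strengthened the lower bound of [15] by a factor $H$ for two actions and large $S$ and $K$. Chen and Rakhlin [5] give a general theory of locally private decision making. In all these works, privacy constrains the message and leaves the policy free. Our main point of comparison is [15].

Shariff and Sheffet [17] showed that actions that are private with respect to the current context force linear regret against the unconstrained optimum. They therefore adopt joint privacy, which exempts a user's own action. We keep the constraint and study the part of the regret that learning can remove. The closest model we know is that of Hannun et al. [10], where a revealed action is privatized by random exploration. Their learning step uses secure multi-party computation and does not draw on the privacy budget. Optimal private channels for a known objective are studied in [12]. Regret against the best fair policy, with non-private feedback, is studied in [9]. We know of no earlier regret bound for a budget shared between acting and reporting.

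The exponent $2/3$ is familiar from partial monitoring [4] and from bandits with paid observations [16]. There the price of information is part of the problem statement. Here it has to be derived from the privacy constraint, over all possible mechanisms.

We also use several standard tools. Our free report generalizes optimized unary encoding (OUE) [18], applied to binarized rewards as in [15]. The data-independent floor of a private channel is a version of the privacy blanket of [3]. The algorithms build on policy elimination [7], the confidence levels of [2], and optimism [11]. The changes of measure follow [1].

## 3 Episodic Tabular RL under LDP with Public Actions

**Notations.** We write $\mathcal B(p)$ for the Bernoulli distribution. The notations $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms. Throughout, $S,A\ge2$ and

$$\lambda=e^\epsilon,\qquad \kappa=1-\frac1\lambda,\qquad m=\min(S,A,\lambda),\qquad \Gamma=\frac{Am}{\lambda-1}.$$

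Note that $\kappa$ is of order $\min(\epsilon,1)$.

**Policies and values.** An instance is a time-homogeneous MDP with state set $\mathcal S$, action set $\mathcal A$, horizon $H$, and rewards in $[0,1]$ with means $r(s,a)$. Every user starts from the same unknown distribution $\rho$. Since privacy couples the steps of an episode, a policy may depend on earlier states and actions. For sequences $\mathbf s\in\mathcal S^H$ and $\mathbf a\in\mathcal A^H$, put

$$\pi(\mathbf a\mid\mathbf s)=\prod_{h=1}^H\pi_h(a_h\mid s_1,a_1,\dots,s_h).$$

The value $V(\pi)$ is the expected total reward of an episode.

**Private interaction.** At episode $k$, the decision-maker chooses a policy $\pi^k$ and a mechanism $Q^k$, using past observations and its own randomness. User $k$ generates a trajectory $\tau^k$ and draws a message $M^k\sim Q^k(\cdot\mid\tau^k)$. The decision-maker observes $M^k$ *and the actions of $\tau^k$*.

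Every pair $(\pi,Q)$ that is used must be *admissible*. This means that, for all trajectories $\tau,\tau'$ with the same actions $\mathbf a$ and with states $\mathbf s,\mathbf s'$, and for all measurable $Y$,

$$\pi(\mathbf a\mid\mathbf s)\,Q(Y\mid\tau)\le\lambda\,\pi(\mathbf a\mid\mathbf s')\,Q(Y\mid\tau').\tag{1}$$

Condition (1) says that the map from states and rewards to actions and message is $\epsilon$-LDP. It also covers protocols where the decision-maker picks the action after a preliminary message, since that message can be included in $M^k$.

**Regret.** Taking $Y$ to be the whole message space shows that $\pi$ belongs to

$$\Pi_\epsilon=\{\pi:\ \pi(\mathbf a\mid\mathbf s)\le\lambda\,\pi(\mathbf a\mid\mathbf s')\ \text{ for all }\mathbf a,\mathbf s,\mathbf s'\}.$$

Conversely, every $\pi\in\Pi_\epsilon$ is admissible with an empty message. So $V^*_\epsilon=\max_{\pi\in\Pi_\epsilon}V(\pi)$ is the best value available to a decision-maker who knows the instance. The regret is

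$$\mathcal R=\mathbb E\Big[\sum_{k=1}^K\big(V_\epsilon^*-V(\pi^k)\big)\Big].$$

Regret against the unconstrained optimum differs from $\mathcal R$ by a term that does not depend on the algorithm. We write $\mathfrak R$ for the infimum over algorithms of the supremum over instances of $\mathcal R$. We write $\mathfrak R^{\rm single}$ for the same quantity when one mechanism $Q^1=\dots=Q^K$ must be fixed in advance.

## 4 Private contextual bandits with public actions

In this section $H=1$. Then $V(\pi)=\sum_{s,a}\pi(a\mid s)\theta_{s,a}$, where $\theta_{s,a}=\rho(s)r(s,a)$.

### 4.1 Lower bound

The following lemma quantifies the conflict between acting and reporting.

**Lemma 1.** *If $(\pi,Q)$ is admissible, then for all $s,s',a$,*

$$\pi(a\mid s)\,D_{\rm TV}\big(Q(\cdot\mid s,a,1),Q(\cdot\mid s,a,0)\big)\le\lambda\pi(a\mid s')-\pi(a\mid s).$$

*Proof.* Apply (1) to $Y$ and to its complement, both with $\tau'=(s',a,0)$. Adding gives $\pi(a\mid s)[Q(Y\mid s,a,1)+1-Q(Y\mid s,a,0)]\le\lambda\pi(a\mid s')$. Take the supremum over $Y$. ∎

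**Theorem 1.** *For all $S,A\ge2$, $\epsilon>0$ and $K\ge1$,*

$$\mathfrak R\ge\frac1{128}\min\big(K,\ \Gamma^{1/3}K^{2/3}\big).$$

*Proof sketch (see Appendix A for the full proof).* We create about $m$ niche states and one common state. Apart from neutral actions, each action helps one niche and harms the common state. The two effects cancel, up to a hidden $\pm\Delta$, when the action is targeted as sharply as privacy allows. By Lemma 1, a sharply targeted action reveals nothing about the sign. Finding the signs therefore costs about $\Gamma/\Delta^2$, while ignoring them costs about $K\Delta$. ∎

### 4.2 Upper bound

A *floor* of a policy $\pi$ is a vector $w\in\mathbb R^{\mathcal A}$ for which all the *slacks*

$$d^-_{s,a}=\pi(a\mid s)-w_a,\qquad d^+_{s,a}=\lambda w_a-\pi(a\mid s)$$

are nonnegative. Let $\mathcal X$ be the polytope of pairs $x=(\pi,w)$ such that $w$ is a floor of $\pi$ and $W:=\sum_aw_a\le m/\lambda$. The policies appearing in $\mathcal X$ are exactly those of $\Pi_\epsilon$. Indeed, for $\pi\in\Pi_\epsilon$ one can take $w_a=\max_s\pi(a\mid s)/\lambda$, and $\sum_a\max_s\pi(a\mid s)$ is at most each of $S$, $A$ and $\lambda$.

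Fix $\bar x=(\bar\pi,\bar w)\in\mathcal X$ with positive slacks. We define two ways for a user to report.

**The free report.** Let $u_{s,a}=\bar d^-_{s,a}/((\lambda-1)\bar w_a)\in(0,1)$. The user plays $\bar\pi$, obtains $(s,a,R)$ and draws $B\sim\mathcal B(R)$. She sends independent bits $M_{s'}\sim\mathcal B(u_{s',a})$ for $s'\in\mathcal S$, with one exception. If $B=1$, the bit of her own state is drawn as

$$M_s\sim\mathcal B\Big(\frac{\lambda u_{s,a}}{1+(\lambda-1)u_{s,a}}\Big).$$

OUE is the case $u_{s,a}=1/(\lambda+1)$. Here the policy dictates the bias of each bit. From the action $A^k$ and the message $M^k$, the decision-maker forms

$$X_{s,a}=\frac{\mathbf 1\{A^k=a\}\,(M^k_s-u_{s,a})}{(\lambda-1)\,\bar w_a\,u_{s,a}(1-u_{s,a})}.$$

**The paid report.** Let $\xi=1$ if $\epsilon\le1$, and $\xi=1/(SA)$ otherwise. Call $(s,a)$ *saturated* if $\bar d^+_{s,a}\le\xi\bar d^-_{s,a}$. Put $\zeta_{s,a}=\lambda$ for saturated pairs and $\zeta_{s,a}=1$ for the others. With $Z=2\bar W+\kappa$, the user plays

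$$\pi'(a\mid s)=\frac{2\bar w_a+\kappa\bar\pi(a\mid s)}{Z}\qquad\text{and sends}\qquad M\sim\mathcal B\Big(\frac{\bar w_a(1+\kappa\zeta_{s,a}R/2)}{2\bar w_a+\kappa\bar\pi(a\mid s)}\Big).$$

The decision-maker forms

$$X'_a=\frac2\kappa\Big(\frac Z{\bar w_a}\mathbf 1\{A^k=a,\ M^k=1\}-1\Big).$$

The means of $X_{s,a}$ and $X'_a$ are $\theta_{s,a}$ and $c_a:=\sum_s\zeta_{s,a}\theta_{s,a}$. We combine them through the identity

$$V(\pi)=\sum_aw_ac_a+\sum_{s,a}\big(\pi(a\mid s)-\zeta_{s,a}w_a\big)\theta_{s,a},\qquad(\pi,w)\in\mathcal X.\tag{2}$$

The coefficient of $\theta_{s,a}$ in (2) is a slack, up to sign, and the free report is noisy only where a slack is small. Thus the coordinates that it measures poorly also matter little. Only the $A$ numbers $c_a$ have to be paid for.

Put $\chi=\kappa m/\lambda$. The parameters of phase $\ell$ are

$$n_\ell=2^\ell,\qquad t_\ell=\log\frac{2SAK}{n_\ell},\qquad t'_\ell=\log\frac{2AK}{n_\ell},$$

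$$n'_\ell=\min\Big(n_\ell,\Big\lceil\Big(\frac{At'_\ell n_\ell^2}{\kappa^2\chi^2}\Big)^{1/3}\Big\rceil\Big),\qquad e_\ell=36S\sqrt{\frac{At_\ell}{\xi n_\ell}}+\frac{94}\kappa\sqrt{\frac{At'_\ell}{n'_\ell}}.$$

> **Algorithm 1: Elimination with free and paid reports**
>
> Set $\mathcal X_1=\mathcal X$. For $\ell=1,2,\dots$, until $K$ users have been served:
>
> 1. *Decision-maker.* Let $\bar x$ maximize $\sum_{s,a}(\log d^-_{s,a}+\log d^+_{s,a})$ over $\mathcal X_\ell$. Call it the center of the phase.
> 2. *Users.* The next $n_\ell$ users make free reports at $\bar x$. The following $n'_\ell$ users make paid reports at $\bar x$.
> 3. *Decision-maker.* Estimate each $\theta_{s,a}$ and each $c_a$ by median of means, at levels $t_\ell$ and $t'_\ell$ respectively (see Appendix B). Substitute the estimates in (2) to obtain a linear function $\hat V_\ell(x)$.
> 4. *Decision-maker.* Set $\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\hat V_\ell(x)\ge\max_{\mathcal X_\ell}\hat V_\ell-2e_\ell\}$.

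**Theorem 2.** *Algorithm 1 uses only admissible pairs. On every instance,*

$$\mathcal R=O\Big((\Gamma\log A)^{1/3}K^{2/3}+\Big(\frac S{\sqrt\xi}+\frac1\kappa\Big)\sqrt{AK\log(SA)}\Big).$$

*Proof sketch (see Appendix B for the full proof).* Optimality of the center bounds the sum of the ratios between the slacks of any surviving point and those of $\bar x$. The Cauchy–Schwarz inequality then bounds the two sources of error in (2) by the two terms of $e_\ell$. A paid report costs at most $2\chi$, and $n'_\ell$ balances this cost against the error. ∎

Theorems 1 and 2 show that, for large $K$, $\mathfrak R$ is of order $\Gamma^{1/3}K^{2/3}$ up to a $(\log A)^{1/3}$ factor. The coefficient has three regimes:

| Privacy level | Order of $\Gamma$ |
|---|---|
| $\epsilon\le1$ | $A/\epsilon$ |
| $1\le\epsilon\le\log\min(S,A)$ | $A$ |
| $\epsilon\ge\max(1,\log\min(S,A))$ | $A\min(S,A)e^{-\epsilon}$ |

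In the middle regime, a larger budget enlarges $\Pi_\epsilon$ without reducing the order of the regret. For small $K$ the number of states still matters, as the next result shows.

**Corollary 1.** *Let $\epsilon\le1$. For every $K$, up to a $\sqrt{\log S}$ factor and factors depending only on $A$, $\mathfrak R$ equals*

$$\min\Big(K,\ \frac{\sqrt K}\epsilon+\min\big(\epsilon K,\,S\sqrt K\big)+\frac{K^{2/3}}{\epsilon^{1/3}}\Big).$$

The proof is in Appendix C.

### 4.3 A single mechanism for all users

The obvious way to satisfy (1) is to split the budget once, between the policy and a fixed mechanism. No such design attains the rate above.

**Theorem 3.** *Let $D=SA\sqrt{K\log(SA)}$. If $K\ge\lambda^2/(\lambda-1)^4$, then*

$$\frac{K^{3/4}}{384\sqrt\lambda}\le\mathfrak R^{\rm single}\le O\big(\sqrt{DK}+D/\kappa\big).$$

*In particular, $\mathfrak R^{\rm single}$ is of order $K^{3/4}$ for fixed $S$, $A$ and $\epsilon$.*

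*Proof sketch (see Appendix D for the full proof).* Suppose the mechanism distinguishes two states by a likelihood ratio above $1+\eta$. Then every user has that much less budget for acting, which costs order $\eta K$. Otherwise its messages are weak, and learning costs order $\sqrt K/\eta$. A split with $\eta$ of order $K^{-1/4}$ balances the two costs. ∎

## 5 Private Tabular Reinforcement Learning with Public Actions

### 5.1 Lower bound

**Corollary 2.** *If $S\ge4$ and $H\ge2\log_2S$, then*

$$\mathfrak R\ge\frac H{600}\min\Big(K,\ \Big(\frac{SA}{\lambda-1}\Big)^{1/3}K^{2/3}\Big).$$

*Proof sketch (see Appendix E for the full proof).* The user has one of two private types and walks down a deterministic tree. Its $\Omega(SA)$ leaves act as the arms of a bandit with two states, to which Theorem 1 applies. ∎

With hidden actions, [15] improved on the tree construction of [8] by replacing it with many random contexts. With public actions and large $K$, the comparison is reversed. For $\epsilon\le1$, additional contexts leave the leading term unchanged, whereas the tree gains a factor $S^{1/3}$.

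### 5.2 Upper bound

**Theorem 4.** *For all $H\ge1$, there is an algorithm using only admissible pairs such that, on every instance,*

$$\mathcal R=\tilde O\Big(\Big(\frac{H^5S^4A^2}\kappa\Big)^{1/3}K^{2/3}+\frac{H^2S^2A\sqrt K}\kappa\Big).$$

*Proof sketch (see Appendix F for the full proof).* The paid report extends to action sequences. One bit gives an unbiased estimate of the expected transition counts of any private policy, at cost at most $H\kappa$. We play an optimistic private policy in blocks and buy one report per block. ∎

## 6 Conclusion and future work

Charging the actions to the privacy budget changes the regret exponent from $1/2$ to $2/3$, and to $3/4$ if the mechanism cannot vary between users. For contextual bandits, we determined the leading term in all parameters up to a $(\log A)^{1/3}$ factor.

Our upper bounds assume identically distributed users, whereas [15] lets the initial distribution vary. We do not know whether the coefficient $\Gamma$ survives in that generality. For $H>1$, the optimal dependence on $S$, $A$ and $H$ is open, and we do not claim that the algorithm of Theorem 4 is computationally efficient. Extending the free report to trajectories is a natural first step toward a sharper bound.

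## A Proof of Theorem 1

**The instances.** Fix $\Delta\in(0,1/8]$ and integers $n,L\ge1$ with $n\le\min(S-1,\lambda)$ and $nL\le A-1$. Label the states from $0$. Set $\rho(0)=1/2$ and $\rho(j)=1/(2n)$ for $1\le j\le n$. Choose disjoint sets $G_1,\dots,G_n$ of $L$ actions each. At least one action remains, and we call the remaining actions neutral.

An instance is indexed by $\phi=(\phi_1,\dots,\phi_n)$, where $\phi_j\in G_j\cup\{\varnothing\}$. For $a\in G_j$, put $\delta_a=\Delta$ if $a=\phi_j$ and $\delta_a=-\Delta$ otherwise. Rewards are Bernoulli with mean $1/2$, except that

$$r(0,a)=\frac38,\qquad r(j,a)=\frac12+\frac n{8\lambda}+\delta_a\in\Big[\frac38,\frac34\Big]\qquad(a\in G_j).$$

For $\pi\in\Pi_\epsilon$ and $a\in G_j$, let $\sigma_a(\pi)=\lambda\pi(a\mid0)-\pi(a\mid j)\ge0$. Then

$$V(\pi)=\frac12+\sum_{j=1}^n\sum_{a\in G_j}\Big(\frac{\delta_a}{2n}\pi(a\mid j)-\frac{\sigma_a(\pi)}{16\lambda}\Big).$$

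Let $n'$ count the indices with $\phi_j\ne\varnothing$. Consider the policy that plays each such $\phi_j$ with probability $1/2$ in state $j$ and $1/(2\lambda)$ elsewhere. It puts the remaining mass on one neutral action. That mass is either $\nu=1-n'/(2\lambda)\ge1/2$, or $\nu-\kappa/2\ge\nu/\lambda$. The policy is therefore in $\Pi_\epsilon$, and all its $\sigma_a$ vanish. Hence $V^*_\epsilon\ge1/2+n'\Delta/(4n)$.

**Regret decomposition.** Draw the $\phi_j$ independently, equal to $\varnothing$ with probability $1/2$ and uniform on $G_j$ otherwise. For $a\in G_j$, put $N_a=\sum_k\pi^k(a\mid j)$ and $\Sigma_a=\sum_k\sigma_a(\pi^k)$. The average regret is at least $\sum_j\mathbb E[T_j]$, where

$$T_j=\frac{\Delta K}{4n}\mathbf 1\{\phi_j\ne\varnothing\}-\sum_{a\in G_j}\frac{\delta_aN_a}{2n}+\sum_{a\in G_j}\frac{\Sigma_a}{16\lambda}.$$

Fix $j$. Consider the joint law of $(\phi_i)_{i\ne j}$, the random seed of the algorithm and all observations. Write $\mathbb P_\varnothing$ for this law given $\phi_j=\varnothing$, and $\mathbb P_a$ for it given $\phi_j=a$. Let $v_a=D_{\rm TV}(\mathbb P_\varnothing,\mathbb P_a)$, and let $v$ be the average of $v_a$ over $G_j$. Since $0\le N_a\le K$,

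$$\mathbb E_a[T_j]\ge\frac{\Delta K}{4n}-\frac\Delta{2n}\big(\mathbb E_\varnothing[N_a]+Kv_a\big),\qquad\mathbb E_\varnothing[T_j]=\sum_{a\in G_j}\mathbb E_\varnothing\Big[\frac{\Delta N_a}{2n}+\frac{\Sigma_a}{16\lambda}\Big].$$

Average over $\phi_j$. The terms $\mathbb E_\varnothing[N_a]$ receive nonnegative coefficients, so

$$\mathbb E[T_j]\ge\frac{\Delta K}{8n}(1-2v)+\frac1{32\lambda}\sum_{a\in G_j}\mathbb E_\varnothing[\Sigma_a].\tag{3}$$

**Information in one episode.** Given the seed and the past, the same pair $(\pi,Q)$ is used under $\mathbb P_\varnothing$ and $\mathbb P_a$. Let $p$ and $p'$ be the two conditional densities of the observation, with respect to a common dominating measure. Let $f_b$ be the density of $\pi(a\mid j)Q(\cdot\mid j,a,b)$, and put $f=\max(f_0,f_1)$.

The densities $p$ and $p'$ agree when the observed action is not $a$. When it is $a$, we have $p'-p=\frac\Delta n(f_1-f_0)$ and $p'\ge f/(8n)$. Therefore

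$$D_{\rm KL}(p\,\|\,p')\le\int\frac{(p-p')^2}{p'}\le\frac{8\Delta^2}n\int\frac{(f_1-f_0)^2}f.\tag{4}$$

Condition (1) gives $|f_1-f_0|\le\kappa f$, and Lemma 1 gives $\int|f_1-f_0|\le2\sigma_a(\pi)$. So (4) is at most $16\kappa\Delta^2\sigma_a(\pi)/n$. The chain rule, Pinsker's inequality and Jensen's inequality yield

$$v^2\le\frac{8\kappa\Delta^2}{nL}\sum_{a\in G_j}\mathbb E_\varnothing[\Sigma_a].$$

Substituting in (3) and using $\lambda\kappa=\lambda-1$,

$$\mathbb E[T_j]\ge\frac{\Delta K}{8n}(1-2v)+\frac{nL\,v^2}{256(\lambda-1)\Delta^2}.$$

**Choice of parameters.** Take $n=\min(S-1,A-1,\lfloor\lambda\rfloor)$ and $L=\lfloor(A-1)/n\rfloor$. Then $n\ge m/2$ and $nL\ge A/4$. Take $\Delta=\frac18\min(1,(\Gamma/K)^{1/3})$, so that $\Delta^3\le n^2L/(64(\lambda-1)K)$. We obtain

$$\mathbb E[T_j]\ge\frac{\Delta K}{8n}(1-2v+2v^2)\ge\frac{\Delta K}{16n}.$$

Summing over $j$ shows that some instance has regret at least $\Delta K/16$. ∎

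## B Proof of Theorem 2

Every $x\in\mathcal X$ satisfies $1/\lambda\le W\le m/\lambda\le1$. Hence, for each $s$,

$$\sum_ad^-_{s,a}=1-W\le\kappa,\qquad\sum_ad^+_{s,a}=\lambda W-1\le\kappa m.\tag{5}$$

Both $\pi(\cdot\mid s)$ and the state-independent policy $w/W$ dominate $w$. Their total variation distance is therefore at most $1-W$, and

$$|V(\pi)-V(w/W)|\le\kappa.\tag{6}$$

**Lemma 2.** *The free report is admissible. Moreover, $\mathbb E[X_{s,a}]=\theta_{s,a}$ and*

$$\mathbb E[X_{s,a}^2]\le\frac1\kappa\Big(\frac1{\bar d^-_{s,a}}+\frac1{\bar d^+_{s,a}}\Big).$$

*Proof.* Let $q_a=\bigotimes_s\mathcal B(u_{s,a})$, and note that $\bar\pi(a\mid s)=\bar w_a(1+(\lambda-1)u_{s,a})$. A user in state $s$ produces the observation $(a,y)$ with probability

$$\bar\pi(a\mid s)\,q_a(y)\quad\text{if }B=0,\qquad\bar w_a\lambda^{y_s}q_a(y)\quad\text{if }B=1.$$

Both lie in $[\bar w_aq_a(y),\lambda\bar w_aq_a(y)]$, which proves (1).

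Write $u=u_{s,a}$. Under $q_a$, the variable $y_s-u$ is centered and independent of the other bits. So only users in state $s$ with $B=1$ contribute to the mean of the numerator of $X_{s,a}$. Their contribution is

$$\theta_{s,a}\,\bar w_a\,\mathbb E_{q_a}[\lambda^{y_s}(y_s-u)]=\theta_{s,a}\,\bar w_a(\lambda-1)u(1-u).$$

Finally, $(a,y)$ has probability at most $\lambda\bar w_aq_a(y)$. This gives $\mathbb E[X_{s,a}^2]\le\lambda/((\lambda-1)^2\bar w_au(1-u))$. That is the stated bound, because $\bar d^-_{s,a}=(\lambda-1)\bar w_au$ and $\bar d^+_{s,a}=(\lambda-1)\bar w_a(1-u)$. ∎

**Lemma 3.** *The paid report is admissible, and $V(\bar\pi)-V(\pi')\le2\chi$. With $z_a=\sum_s\rho(s)\zeta_{s,a}$,*

$$\mathbb E[X'_a]=c_a,\qquad\mathbb E[(X'_a)^2]\le\frac{18z_a}{\kappa^2\bar w_a}.$$

*Proof.* For a saturated pair, $\lambda\bar w_a=\bar\pi(a\mid s)+\bar d^+_{s,a}\le2\bar\pi(a\mid s)$. So $\zeta_{s,a}\bar w_a\le2\bar\pi(a\mid s)$ for every pair. Whatever the state and reward, the probabilities of $(a,0)$ and $(a,1)$ thus lie between $\bar w_a/Z$ and $(\bar w_a+\kappa\bar\pi(a\mid s))/Z\le\lambda\bar w_a/Z$. The report is therefore well defined and satisfies (1).

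We have $1\le Z\le3$. The policy $\pi'$ is a mixture of $\bar\pi$ and $\bar w/\bar W$, with weight $2\bar W/Z\le2m/\lambda$ on the latter. The cost bound follows from (6).

Let $U=Z\mathbf 1\{A^k=a,M^k=1\}/\bar w_a$. Then $\mathbb E[U]=1+\kappa c_a/2$, which gives the mean of $X'_a$. Since $0\le c_a\le z_a$ and $z_a\ge1$, we have $1\le\mathbb E[U]\le3z_a/2$. Hence

$$\mathbb E[(U-1)^2]\le\mathbb E[U^2]=\frac{Z\,\mathbb E[U]}{\bar w_a}\le\frac{9z_a}{2\bar w_a}.\qquad∎$$

**Median of means.** Take $g$ independent averages, each of $b$ i.i.d. variables with variance at most $v$. Their median is within $2\sqrt{v/b}$ of the mean with probability at least $1-e^{-g/8}$ [13, Theorem 2].

Given $n$ samples and a level $t\ge1$, we use $g=\lceil8t\rceil$ and $b=\lfloor n/g\rfloor$. If $n<g$, we output $0$. In either case, if the second moment is at most $v$, then

$$\text{the error is at most }9\sqrt{vt/n}\text{ with probability at least }1-e^{-t}.\tag{7}$$

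**The center.** The set $\mathcal X_1$ contains a point with positive slacks: take $\pi$ uniform and $w_a=\omega/A$ with $1/\lambda<\omega<m/\lambda$. Each $\mathcal X_{\ell+1}$ contains one too, obtained by moving a maximizer of $\hat V_\ell$ slightly toward the previous center. The center is therefore always defined.

For $x\in\mathcal X_\ell$, we have

$$\sum_{s,a}\Big(\frac{d^-_{s,a}}{\bar d^-_{s,a}}+\frac{d^+_{s,a}}{\bar d^+_{s,a}}\Big)\le2SA,\qquad\sum_a\frac{w_a}{\bar w_a}\le2A.\tag{8}$$

The first inequality is the first-order optimality condition at $\bar x$. The second follows from it, because $w_a/\bar w_a=(d^-_{s,a}+d^+_{s,a})/(\bar d^-_{s,a}+\bar d^+_{s,a})$ for every $s$.

Call a completed phase $\ell$ *accurate* if $|\hat V_\ell(x)-V(\pi)|\le e_\ell$ for all $x=(\pi,w)\in\mathcal X_\ell$.

**Lemma 4.** *Given the earlier phases, a completed phase $\ell$ is accurate with probability at least $1-n_\ell/K$.*

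*Proof.* A completed phase has $n_\ell\le K$, so $t_\ell,t'_\ell\ge1$. By a union bound, all $SA+A$ estimates satisfy (7) with probability at least $1-n_\ell/K$. Assume this event and fix $x\in\mathcal X_\ell$.

Consider the second sum in (2). For a saturated pair, the coefficient is $-d^+_{s,a}$, and Lemma 2 bounds the second moment by $2/(\kappa\bar d^+_{s,a})$. For any other pair, the coefficient is $d^-_{s,a}$ and the bound is $2/(\kappa\xi\bar d^-_{s,a})$. By Cauchy–Schwarz, (8) and (5), the error in this sum is at most

$$9\sqrt{\frac{2t_\ell}{\kappa n_\ell}}\,\sqrt{2SA}\,\Big(\sum_{s,a}\big(d^+_{s,a}+d^-_{s,a}/\xi\big)\Big)^{1/2}\le18S\sqrt{\frac{A(m+1/\xi)t_\ell}{n_\ell}}.$$

Since $m\le3/\xi$, this is at most the first term of $e_\ell$.

For the first sum in (2), we claim that $\sum_a\zeta_{s,a}w_a\le3$ for every $s$. If $\epsilon\le1$, this sum is at most $\lambda W\le e$. If $\epsilon>1$, saturated pairs have $\bar d^+_{s,a}\le\xi$, so (8) gives

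$$\sum_a\zeta_{s,a}w_a\le1+\sum_{a:\,(s,a)\text{ saturated}}d^+_{s,a}\le1+2\xi SA=3.$$

Averaging over $\rho$ yields $\sum_aw_az_a\le3$. By Lemma 3, Cauchy–Schwarz and (8), the error in the first sum is at most

$$\frac9\kappa\sqrt{\frac{18t'_\ell}{n'_\ell}}\sum_a\sqrt{w_az_a}\sqrt{\frac{w_a}{\bar w_a}}\le\frac9\kappa\sqrt{\frac{108At'_\ell}{n'_\ell}}.$$

This is at most the second term of $e_\ell$. ∎

**Regret of the centers.** Put $g_1=1$ and $g_\ell=4e_{\ell-1}$ for $\ell\ge2$. If all phases before $\ell$ are accurate, then an optimal point survives in $\mathcal X_\ell$, and every point of $\mathcal X_\ell$ is $g_\ell$-optimal.

Let $F$ be the first inaccurate phase, if there is one. The sets $\mathcal X_\ell$ are nested, so all centers after phase $F$ are $g_F$-optimal. Phase $\ell$ has at most $2n_\ell$ episodes, and $\mathbb P(F=\ell)\le n_\ell/K$. The expected sum, over episodes, of the suboptimality of the current center is thus at most

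$$\sum_\ell\Big(2n_\ell g_\ell+\frac{n_\ell}K\,Kg_\ell\Big)\le6+24\sum_{\ell:\,n_\ell\le K}n_\ell e_\ell.\tag{9}$$

**Conclusion.** Paid reports occur only in phases with $n_\ell\le K$. By Lemma 3, they add at most $2\chi n'_\ell$ per phase. Since $A\chi/\kappa^2=\Gamma$, the choice of $n'_\ell$ gives

$$\chi n'_\ell\le2(\Gamma t'_\ell)^{1/3}n_\ell^{2/3},\qquad\frac{n_\ell}\kappa\sqrt{\frac{At'_\ell}{n'_\ell}}\le\frac{\sqrt{At'_\ell n_\ell}}\kappa+(\Gamma t'_\ell)^{1/3}n_\ell^{2/3}.$$

For $b\ge4$ and $(\alpha,\beta)\in\{(1/2,1/2),(2/3,1/3)\}$, the geometric growth of $n_\ell$ gives

$$\sum_{\ell:\,n_\ell\le K}n_\ell^\alpha\log^\beta(bK/n_\ell)=O(K^\alpha\log^\beta b).$$

Applying this to (9) and to the cost of the paid reports proves the theorem. ∎

## C Proof of Corollary 1

**Upper bound.** If $S\sqrt K\le\epsilon K$, use Theorem 2. Otherwise, ignore the state and run Exp3-OUE as if $S=1$. Its policies are constant, so it is admissible. Its regret against the best constant action is $O(\sqrt{AK\log A}/\epsilon)$ [15, Theorem 2]. By (6), that action is within $\kappa\le\epsilon$ of $V^*_\epsilon$. In both cases the regret is also at most $K$.

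**Lower bound.** It suffices to treat the three terms separately. Theorem 1 gives the last one.

For the first term, use the instances of Appendix A with $n=L=1$. Since $|f_1-f_0|\le\kappa f$ and $\int f\le2$, (4) is at most $16\kappa^2\Delta^2$. The choice $\Delta=\min(1/8,1/(12\kappa\sqrt K))$ gives $v\le1/4$. Then (3) gives regret at least $\Delta K/16$.

For the middle term, let $\rho$ be uniform on $n=\lfloor S/2\rfloor$ pairs of states $(i,\pm)$. Fix an action $a$, and draw independent uniform signs $\psi_i$. Rewards are Bernoulli with mean $1/2$, except that $r((i,\pm),a)=1/2\pm\psi_i\Delta$. With $y_i=\pi(a\mid i,+)-\pi(a\mid i,-)$,

$$V(\pi)=\frac12+\frac\Delta{2n}\sum_i\psi_iy_i.$$

Adding the privacy constraints for $\{a\}$ and its complement gives $|y_i|\le\gamma:=(\lambda-1)/(\lambda+1)$. Randomized response between two actions attains $y_i=\psi_i\gamma$ for all $i$.

By (1), the observation densities of any two inputs differ by at most $\lambda-1$ times the density of any mixture of inputs. Flipping $\psi_i$ therefore changes the density by a relative amount of at most $2\Delta(\lambda-1)/n$. The KL divergence per episode is at most the square of this amount.

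Take $\Delta=\min(1/4,n/(3(\lambda-1)\sqrt K))$. The two transcripts are then within total variation $1/2$, so $\mathbb E[\psi_iy_i]\le\gamma/2$ in every episode. The average regret is at least $\gamma\Delta K/4=\Omega(\min(\epsilon K,S\sqrt K))$. ∎

## D Proof of Theorem 3

**Lower bound.** Fix the mechanism $Q$, an action $a$ and two states $0,1$. Put $\eta=\sqrt\lambda K^{-1/4}$. The assumption on $K$ gives $\eta\le\lambda-1$.

*Case 1: $Q(Y\mid s,a,b)>(1+\eta)Q(Y\mid1-s,a,b')$ for some $Y$ and some $s,b,b'\in\{0,1\}$.*

Let $\pi$ be admissible with $Q$, and write $x=\pi(a\mid s)$ and $y=\pi(a\mid1-s)$. Then (1) gives $(1+\eta)x\le\lambda y$.

Let $\rho$ be uniform on the two states. Give reward $1$ to action $a$ in state $s$ and to every other action in state $1-s$. All other rewards are $0$. Then $V(\pi)=(1+x-y)/2$, while randomized response has value $\lambda/(\lambda+1)$. The difference is

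$$\frac{[\lambda y-x]+[\lambda(1-x)-(1-y)]}{2(\lambda+1)}.$$

Both brackets are nonnegative. The first is at least $\eta x$. Since $y\ge x/\lambda$, the second is at least $(\lambda-1)(1-2x)$. According to whether $x\ge1/4$ or not, one of them is at least $\eta/4$. The regret is therefore at least $\eta K/(16\lambda)=K^{3/4}/(16\sqrt\lambda)$.

*Case 2: no such $Y,s,b,b'$ exist.*

Use the instances of Appendix A with $n=L=1$ and $G_1=\{a\}$. Comparing through state $0$ shows that $f_0$ and $f_1$ are within a factor $(1+\eta)^2$ of each other. Hence $|f_1-f_0|\le2\eta f$, and (4) is at most $64\eta^2\Delta^2$.

Take $\Delta=K^{-1/4}/(24\sqrt\lambda)$. Then $v\le\sqrt{32K}\,\eta\Delta\le1/4$, and (3) gives regret at least $\Delta K/16=K^{3/4}/(384\sqrt\lambda)$.

**Upper bound.** Now let $\eta=\min(1,\epsilon/2,\sqrt{D/K})$, $\lambda'=e^{\epsilon-\eta}$ and $q=1/(e^\eta+1)$. Every user applies OUE at level $\eta$. That is, she sends independent $\mathcal B(q)$ bits indexed by the states, except that her own bit is $\mathcal B(1/2)$ when her binarized reward is $1$. This mechanism is $\eta$-LDP [18, 15], so it is admissible with every policy of $\Pi_{\epsilon-\eta}$.

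Run Algorithm 1 on the polytope defined by $\lambda'$, with this mechanism and without paid reports. Estimate $\theta_{s,a}$ by median of means from

$$\frac{\mathbf 1\{A^k=a\}(M^k_s-q)}{(1/2-q)\,\bar\pi(a\mid s)},$$

and set $\hat V_\ell(x)=\sum_{s,a}\pi(a\mid s)\hat\theta_{s,a}$. The variable above has mean $\theta_{s,a}$ and absolute value at most $5/(\eta\bar\pi(a\mid s))$.

Since $\pi(a\mid s)=(\lambda'd^-_{s,a}+d^+_{s,a})/(\lambda'-1)$, (8) gives $\sum_{s,a}\pi(a\mid s)/\bar\pi(a\mid s)\le2SA$ on $\mathcal X_\ell$. By (7), Lemma 4 then holds with $e_\ell=90SA\sqrt{t_\ell/n_\ell}/\eta$, which we use in the elimination step. By (9), the regret against $\Pi_{\epsilon-\eta}$ is $O(D/\eta)$.

It remains to compare the two policy classes. Let $\pi\in\Pi_\epsilon$ have floor $w$, and put $\nu=(\lambda-\lambda')/(\lambda'-1)$. The policy $(\pi+\nu w)/(1+\nu W)$ has ratios at most $(\lambda+\nu)/(1+\nu)=\lambda'$. By (6), it loses at most

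$$\nu\kappa\le\eta\,\frac{\lambda-1}{\lambda'-1}\le\eta(e^\eta+1)\le4\eta.$$

The middle inequality uses $e^\eta\le\lambda'$. The total regret is $O(D/\eta+\eta K)=O(\sqrt{DK}+D/\kappa)$. ∎

## E Proof of Corollary 2

Build a tree in breadth-first order with $N=\lfloor(S-2)/2\rfloor\ge S/5$ internal nodes, each having $A$ children. It has $A'=N(A-1)+1\ge SA/10$ leaves. Their depths are at most $\lceil\log_2(N+1)\rceil\le H/2$.

Take a bandit instance with two states, which we call types, and with one action per leaf. We construct an MDP whose states are the pairs (type, internal node), together with two absorbing states, good and bad. Any remaining states are unreachable. The good state pays $1$ and all others pay $0$.

The user starts at the root with a random type, which she keeps, and her actions move her down the tree. On selecting a leaf $l$ of depth $d$, a user of type $s$ moves to the good state with probability $r(s,l)H/(2(H-d))\le1$. Otherwise she moves to the bad state. If a policy induces the distribution $\tilde\pi(l\mid s)$ on leaves, its value is $H/2$ times the bandit value of $\tilde\pi$.

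Every private bandit policy is induced by a policy of $\Pi_\epsilon$. It suffices to draw a leaf according to the type of the first state, play the path to that leaf, and then repeat a fixed action. States without a type are treated as having the first type.

Conversely, let $(\pi,Q)$ be admissible for the MDP. A bandit user with data $(s,l,R)$ can simulate the episode. She moves to the good state with probability $RH/(2(H-d))$, continues with $\pi$, and applies $Q$. She reports the remaining actions together with the message.

The leaf and the remaining actions determine $\mathbf a$. The probability of producing them, along with a message in $Y$, is a convex combination of two terms $\pi(\mathbf a\mid\mathbf s)Q(Y\mid\tau)$. The simulated pair is therefore admissible.

It follows that $\mathfrak R$ is at least $H/2$ times the bound of Theorem 1 for two states and $A'$ actions. The coefficient $\Gamma$ of that problem is at least $SA/(10(\lambda-1))$, and $256\cdot10^{1/3}\le600$. ∎

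## F Proof of Theorem 4

Split the episodes into $n\le K$ consecutive nonempty blocks, each of size at most $2K/n$. Block $i$ is assigned a policy $\pi^i\in\Pi_\epsilon$. Its first user makes the report described below. The others play $\pi^i$ and send nothing.

**Counts.** Let $z$ range over the state-action pairs and one extra symbol $\circ$, which is visited once, at step $0$. For $o\in\{0,1\}\times\mathcal S$, let $p(o\mid z)$ be the law of the binarized reward and the next state, with $p((0,s)\mid\circ)=\rho(s)$.

Let $C(z,o)$ count the occurrences of $(z,o)$ in an episode. These counts sum to $H+1\le2H$. If $\mu^i(z)\le H$ is the expected number of visits to $z$ under $\pi^i$, then $\mathbb E_{\pi^i}[C(z,o)]=\mu^i(z)p(o\mid z)$.

**The report.** Put

$$w_{\mathbf a}=\frac1\lambda\max_{\mathbf s}\pi^i(\mathbf a\mid\mathbf s),\qquad W=\sum_{\mathbf a}w_{\mathbf a}\in[1/\lambda,1],\qquad Z=2W+\kappa\le3.$$

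The decision-maker publishes independent uniform signs $\psi(z,o)$. Let $f=1/2+\langle\psi,C\rangle/(4H)\in[0,1]$.

With probability $\kappa/Z$, the user follows $\pi^i$ and sends $M\sim\mathcal B(f)$. Otherwise she plays an action sequence drawn from $w/W$ and sends a fair bit. She does not reveal which branch she took. Conditioning on past states and actions expresses this procedure as a policy and a mechanism.

For given states and binarized rewards, the observations $(\mathbf a,1)$ and $(\mathbf a,0)$ have probabilities

$$\frac{w_{\mathbf a}+\kappa\pi^i(\mathbf a\mid\mathbf s)f}Z\qquad\text{and}\qquad\frac{w_{\mathbf a}+\kappa\pi^i(\mathbf a\mid\mathbf s)(1-f)}Z.$$

Both lie in $[w_{\mathbf a}/Z,\lambda w_{\mathbf a}/Z]$, so the pair is admissible. The trajectory laws of the two branches share a component of mass $W$. The report therefore costs at most $H(1-W)\le H\kappa$ relative to $\pi^i$.

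We have $\mathbb E[2M-1\mid\psi]=\kappa\langle\psi,\mathbb E_{\pi^i}[C]\rangle/(2HZ)$. Hence

$$\hat C^i(z,o)=\frac{2HZ}\kappa(2M-1)\,\psi(z,o)$$

has mean $\mu^i(z)p(o\mid z)$ given the earlier blocks. Its absolute value is at most $6H/\kappa$.

**Optimism.** Put $N^i(z)=\sum_{j<i}\mu^j(z)$ and $\beta=(9H/\kappa)\sqrt{n\log(6S^2AK^2)}$. Let $\mathcal C^i$ be the set of kernels $p'$ for which there are numbers $N'(z)\ge0$ such that

$$\Big|\sum_{j<i}\hat C^j(z,o)-N'(z)p'(o\mid z)\Big|\le\beta\qquad\text{for all }z,o.$$

Choose $(\pi^i,p^i)$ to maximize the value over $\Pi_\epsilon\times\mathcal C^i$. If $\mathcal C^i$ is empty, choose any private policy.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/K$ we have $p\in\mathcal C^i$ for all $i$, with $N'=N^i$. Assume this event.

For $p'\in\mathcal C^i$ with associated numbers $N'$, we have $\|N'(z)p'(\cdot\mid z)-N^i(z)p(\cdot\mid z)\|_1\le b$, where $b=4S\beta$. In particular, $|N'(z)-N^i(z)|\le b$. Together these give

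$$N^i(z)\,D_{\rm TV}\big(p'(\cdot\mid z),p(\cdot\mid z)\big)\le b.$$

Couple the runs of $\pi^i$ under $p^i$ and under $p$ until their first disagreement. By optimism,

$$V^*_\epsilon-V(\pi^i)\le H\sum_z\mu^i(z)\min\Big(1,\frac b{N^i(z)}\Big).$$

Since $\mu^i(z)\le H\le b$, we have, for each $z$,

$$\sum_{i=1}^n\mu^i(z)\min\Big(1,\frac b{N^i(z)}\Big)\le4b\sum_{i=1}^n\frac{\mu^i(z)}{N^{i+1}(z)+b}\le4b\log(1+n).$$

Sum over the $SA+1$ values of $z$ and multiply by the block size. Adding the cost of the reports and of the failure event gives

$$\mathcal R\le\tilde O\Big(\frac{H^2S^2AK}{\kappa\sqrt n}\Big)+H\kappa n+H.$$

The choice $n=\min\big(K,\lceil(HS^2AK/\kappa^2)^{2/3}\rceil\big)$ proves the theorem. ∎
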